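# Linear Convergence Speedup of DePRL: A Short Proof and the Learning Rates It Requires

Claude

*Autonomous unpublished manuscript*

## Abstract

DePRL is a decentralized algorithm in which $N$ workers train a shared representation together with private local heads. Xiong, Yan, Wang and Li (2024) stated a non-convex convergence bound for it and deduced the rate $\mathcal O(1/\sqrt{NK})$ after $K$ rounds. We give a self-contained analysis from two short lemmas. The theorem is false with its learning rates as printed, so it cannot be proved verbatim. We prove its inequality, with the same constants, under two learning-rate restrictions. They are weaker than those used inside the original proof, and counterexamples show that both are necessary up to absolute constants. The linear speedup holds as published, with no added restriction.

## 1 Introduction

In decentralized learning, workers train a model by exchanging parameters with their neighbors in a graph (Lian et al. 2017). When their data differ, it is natural to share only a representation and let each worker fit its own head (Collins et al. 2021). DePRL combines these ideas. Its guarantee is Theorem 1 of Xiong et al. (2024), which bounds both partial gradients of the loss and the disagreement between workers.

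The only proof of that theorem known to us is the original one. It uses eight lemmas, solves a recursion for the drift of the heads, and bounds the consensus error by past consensus errors and past gradient norms. That bound must then be summed and absorbed into the descent inequality. This raises a question:

*Can the consensus error, the heads and the representation be analyzed one after another, without weakening the bound?*

They can. Our contributions are as follows.

- **Short Proof.** One induction bounds the consensus error in every round. One lemma on biased stochastic gradient descent (SGD), applied twice, then gives the theorem. We need no drift recursion, no coupled system of inequalities and no external convergence result.

- **Convergence Rate.** We recover the published inequality and the published linear speedup. The head learning rate may be as large as $1/(\tau L)$ in our general bound, whereas the original proof requires $1/(\tau L(1+36\tau^2))$.

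- **Counterexamples.** The printed theorem fails, even after an apparent misprint in the head learning rate is corrected. The examples match our two restrictions up to absolute constants.

The individual techniques have precedents, which Appendix A credits.

## 2 System Model and Problem Formulation

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The $N\times N$ matrix $J$ has all entries equal to $1/N$.

**Consensus-based Decentralized Learning.** There are $N\ge2$ workers on a strongly connected graph. The neighborhood $\mathcal N_i$ of worker $i$ includes $i$. The consensus matrix $P$ has $P_{i,j}>0$ for $j\in\mathcal N_i$, and $P_{i,j}=0$ otherwise.

**Personalization via Common Representation.** Worker $i$ has a differentiable loss $F_i(\phi,\theta_i)$, where $\phi$ is the representation and $\theta_i$ is its head. Both range over Euclidean spaces. With $\boldsymbol\theta=(\theta_1,\dots,\theta_N)$, the objective is

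$$f(\phi,\boldsymbol\theta):=\frac1N\sum_{i=1}^N F_i(\phi,\theta_i),\tag{1}$$

and its infimum $f^*$ is finite.

## 3 DePRL Algorithm

The workers start from a common representation $\phi(0)$ and arbitrary heads $\theta_i(0)$. The learning rates are $\alpha,\beta>0$. Let $g_\theta$ and $g_\phi$ denote a worker's stochastic partial gradients, each computed on a fresh, independent batch. Round $k$ proceeds as follows.

**Local Head Update.** Starting at $\theta_i(k,0)=\theta_i(k)$, worker $i$ computes

$$\theta_i(k,s+1)=\theta_i(k,s)-\alpha\, g_\theta(\phi_i(k),\theta_i(k,s)),\qquad 0\le s<\tau,\tag{2}$$

and sets $\theta_i(k+1)=\theta_i(k,\tau)$.

**Representation Update and Consensus.** With $G_j(k):=g_\phi(\phi_j(k),\theta_j(k+1))$,

$$\phi_i(k+1)=\sum_{j=1}^N P_{i,j}\big(\phi_j(k)-\beta G_j(k)\big).\tag{3}$$

**Remark 1.** Positive weights and independent batches are implicit in Xiong et al. (2024), whose Lemmas 1 and 5 need them. Their pseudocode labels the final head $\theta_i(k,\tau-1)$. We follow their description and proof, both of which take $\tau$ steps.

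## 4 Convergence Analysis

### 4.1 $\epsilon$-Approximation Solution

Let $\bar\phi(k):=\frac1N\sum_i\phi_i(k)$ and $\nabla_\theta f(\phi,\boldsymbol\theta):=\frac1N\sum_i\nabla_\theta F_i(\phi,\theta_i)$. The error measure of Xiong et al. is

$$M(k):=\|\nabla_\phi f(\bar\phi(k),\boldsymbol\theta(k+1))\|^2+\frac{\alpha\tau}{\beta}\|\nabla_\theta f(\bar\phi(k),\boldsymbol\theta(k))\|^2+\frac1N\sum_{i=1}^N\|\phi_i(k)-\bar\phi(k)\|^2.\tag{4}$$

A run is an $\epsilon$-approximation solution if $\overline M_K:=\frac1K\sum_{k=0}^{K-1}\mathbb E[M(k)]\le\epsilon$.

### 4.2 Assumptions

We use the five assumptions of Xiong et al. They hold for all workers and all arguments, and $\bullet$ stands for either $\phi$ or $\theta$.

**Assumption 1.** $P$ is doubly stochastic.

**Assumption 2.** $\|\nabla_\bullet F_i(\phi,\theta)-\nabla_\bullet F_i(\phi',\theta')\|\le L(\|\phi-\phi'\|+\|\theta-\theta'\|)$.

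**Assumption 3.** $\mathbb E[g_\bullet(\phi,\theta_i)]=\nabla_\bullet F_i(\phi,\theta_i)$.

**Assumption 4.** $\mathbb E\|g_\bullet(\phi,\theta_i)-\nabla_\bullet F_i(\phi,\theta_i)\|^2\le\sigma^2$.

**Assumption 5.** $\frac1N\sum_i\|\nabla_\phi F_i(\phi,\theta_i)-\nabla_\phi f(\phi,\boldsymbol\theta)\|^2\le\varsigma^2$.

### 4.3 Convergence Analysis for DePRL

We first recall the published statement. Let $p$ be the smallest positive entry of $P$, and set

$$C:=\frac{2(1+p^{-N})}{1-p^N},\qquad q:=(1-p^N)^{1/N},\qquad \Delta:=f(\phi(0),\boldsymbol\theta(0))-f^*.$$

Theorem 1 of Xiong et al. asserts that the conditions

$$\alpha\le\frac{1+36\tau^2}{\tau L},\qquad \beta\le\min\Big(\frac1L,\ \frac N2,\ \frac{1-q}{3\sqrt2\,CLN}\Big)\tag{5}$$

imply

$$\overline M_K\le\frac{4\Delta}{K\beta}+\frac{2\beta L}{N}\sigma^2+\frac{12\alpha^3L^2\tau(\tau-1)(6\tau+1)}{\beta}\sigma^2+\frac{2\alpha^2\tau L}{\beta}\sigma^2+\frac{2\beta}{N}\Big(1+\frac1{L^2}\Big)\Big(\frac{\sigma^2}{3}+\varsigma^2\Big).\tag{6}$$

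Section 5 shows that this implication is false. To state a correct one, define

$$\Gamma:=\sum_{t\ge1}\|P^t-J\|,\qquad \Lambda:=\Gamma^2\big(\beta+2L^2(\beta+\alpha\tau)\big).$$

The sum $\Gamma$ is always finite (Lemma 3). It is at most $\rho/(1-\rho)$ when $\rho=\|P-J\|<1$.

**Theorem 1.** *Suppose that Assumptions 1–5 hold and*

$$\alpha\tau L\le1,\qquad \beta L\max(1,2\Gamma)\le1.\tag{7}$$

*Then, for every $K\ge1$,*

$$\overline M_K\le\frac{4\Delta}{K\beta}+\frac{2\beta L}{N}\sigma^2+\frac{\alpha^3L^2\tau^2(\tau-1)}{\beta}\sigma^2+\frac{2\alpha^2\tau L}{\beta}\sigma^2+4\beta\Lambda(\sigma+\varsigma)^2.\tag{8}$$

*In particular, the published inequality (6) holds if also*

$$8N\Lambda\le1+L^{-2}.\tag{9}$$

Every $\beta$ allowed by (5) satisfies the second condition in (7), by Lemma 3. So the only restrictions we add are $\alpha\tau L\le1$ and (9).

The original proof relies on stronger versions of both, namely

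$$\alpha\tau L(1+36\tau^2)\le1,\qquad (1-q)^2-18N^2\beta^2C^2L^2\ge18C^2N^3L^2(2\alpha\tau+\beta).\tag{10}$$

It imposes the first explicitly, which suggests that the bound on $\alpha$ in (5) is a misprint. It presents the second as a consequence of upper bounds on $\beta$, but this is in fact a further hypothesis.

**Corollary 1.** *Suppose that Assumptions 1–5 hold.*

*(a) Conditions (10) imply (7) and (9), and hence (6).*

*(b) For $\alpha\tau L\le1$ and every $\beta$ allowed by (5), inequality (6) holds after adding $\frac{L(\beta+\alpha\tau)}{N}(\sigma+\varsigma)^2$ to its right side.*

The linear speedup needs no correction.

**Corollary 2.** *Suppose that Assumptions 1–5 hold. Let $\alpha=\frac1{\tau\sqrt K}$, $\beta=\sqrt{N/K}$ and $K\ge\max\big(\frac{18C^2L^2N^3}{(1-q)^2},NL^2\big)$. Then*

$$\overline M_K\le\frac{4\Delta+2L\sigma^2+\big(2L+\frac1{2L}\big)(\sigma+\varsigma)^2}{\sqrt{NK}}+\frac{L^2\sigma^2}{K\sqrt N}+\frac{2L\sigma^2}{\tau\sqrt{NK}}.$$

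This is Corollary 1 of Xiong et al., with one of its three lower bounds on $K$ removed. The numerators do not depend on the network.

### 4.4 Intuitions and Proof Sketch

**Consensus error.** Moving every worker by the same vector does not change their disagreement. We may therefore subtract the global gradient from all local gradients before taking norms. What remains is noise, heterogeneity and a multiple of the current disagreement. The consensus error can then be bounded first, whatever the heads do.

**Coupled parameters.** Given that bound, each head runs biased SGD on $F_i(\bar\phi(k),\cdot)$. The mean representation then takes one biased SGD step on $f(\cdot,\boldsymbol\theta(k+1))$. One lemma covers both phases, and their decreases telescope.

**Multiple local steps.** The one-step descent inequality contains a spare term, proportional to the squared length of the expected step. These terms pay for the drift over all $\tau$ steps, so the drift needs no recursion.

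Appendix B gives the complete proof.

## 5 Counterexamples

**Proposition 1.** *Fix $L,\tau,\alpha,\beta$.*

*(a) If $\alpha\tau L>2$, then on every network (6) fails for some instance satisfying Assumptions 1–5.*

*(b) Let $N$ be even and $P=\rho I+(1-\rho)J$ with $0<\rho<1$, so that $\Gamma=\rho/(1-\rho)$. Suppose that (7) holds. Some instance with exact gradients and $\Delta=0$ satisfies Assumptions 1–5 with $\varsigma=2$ and has*

$$\liminf_{K\to\infty}\overline M_K\ge\frac{\beta\Lambda\varsigma^2}{40}.$$

*Hence, if $N\Lambda>80(1+L^{-2})$, then (6) fails for small $\sigma>0$ and large $K$.*

In part (b), $\Gamma$ can be any positive number. Thus neither the term $\beta\Lambda\varsigma^2$ in (8) nor condition (9) can be improved by more than an absolute constant, as long as the network enters only through $N$ and $\Gamma$.

For a concrete failure, take $N=2$, $\rho=1/2$, $\tau=1$, $L=1000$ and $\alpha=1/(37L)$. This $\alpha$ satisfies (5) and even the first condition in (10). Yet $N\Lambda>4000/37>108$, so (6) fails for every $\beta$ allowed by (5).

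## 6 Conclusions

The convergence of DePRL follows from a uniform consensus bound and one lemma on biased SGD. The published inequality holds once two necessary restrictions are placed on the learning rates, and the published linear speedup holds unchanged. We have not tried to optimize how the noise terms depend on the network.

## Appendix A. Related Work

**Personalized Federated Learning.** With a central server, Collins et al. (2021) analyze linear representations, and Pillutla et al. (2022) analyze non-convex losses under alternating and simultaneous updates. We split each round into a personal phase and a shared phase, as Pillutla et al. and Xiong et al. do. Chen et al. (2023) sharpen the rates for simultaneous updates and allow partial participation. Their proof uses six supporting lemmas, including a recursion for the local drift.

**Decentralized Learning.** The closest work besides Xiong et al. is DFedAlt (Shi et al. 2023), which performs the DePRL iteration when it takes one step on the shared parameters. Its stated rate is $\mathcal O(1/\sqrt K)$ for symmetric $P$, with no speedup in $N$. Liu et al. (2024) treat directed communication. For a single shared model, see Lian et al. (2017), Koloskova et al. (2020) and Takezawa et al. (2026). The last two obtain a finer dependence of the noise term on the network than (8).

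**Proof Techniques.** Vlaski and Sayed (2019) bound the disagreement uniformly in time before studying descent, and Lemma 1 follows that plan.

Inequality (12) below is the standard descent step for biased SGD (Ajalloeian and Stich 2020). It appears with the spare term retained in Lemma B.1 of Liu and Davanloo Tajbakhsh (2023). Charging local drift to the intermediate gradients is familiar from local SGD (Zhou and Cong 2017).

Lemma 3 is Doeblin's classical minorization argument, and the constants $C$ and $q$ come from Nedić and Ozdaglar (2009). Proposition 1(b) exploits the known bias of decentralized gradient descent with a constant step (Yuan et al. 2016; Versini et al. 2026).

Our contribution is the reduction of the DePRL theorem to Lemmas 1 and 2, together with the corrected conditions and their necessity.

## Appendix B. Proof of Theorem 1

By Assumptions 2 and 4 and induction, all iterates and gradients are square integrable. Each $F_i$ grows at most quadratically, so all expectations below are finite.

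**Lemma 1.** *Let $d_k^2:=\frac1N\sum_i\mathbb E\|\phi_i(k)-\bar\phi(k)\|^2$. If $2\beta L\Gamma\le1$, then $d_k\le D:=2\beta\Gamma(\sigma+\varsigma)$ for all $k$.*

*Proof.* For a random matrix $Y$ with $N$ rows, let $\|Y\|_*:=(\frac1N\mathbb E\|Y\|_F^2)^{1/2}$. This is a norm, and $\|AY\|_*\le\|A\|\,\|Y\|_*$ for deterministic $A$.

Let $X(k)$ and $G(k)$ have rows $\phi_i(k)$ and $G_i(k)$. Since $JP=J$ and the rows of $X(0)$ are equal, unrolling (3) gives

$$(I-J)X(k)=-\beta\sum_{r<k}(P^{k-r}-J)\,G(r).$$

Each $P^t-J$ annihilates matrices with equal rows. So we may subtract $\nabla_\phi f(\bar\phi(r),\boldsymbol\theta(r+1))$ from every row of $G(r)$. With time indices omitted, row $i$ becomes

$$\big[G_i-\nabla_\phi F_i(\phi_i,\theta_i)\big]+\big[\nabla_\phi F_i(\phi_i,\theta_i)-\nabla_\phi F_i(\bar\phi,\theta_i)\big]+\big[\nabla_\phi F_i(\bar\phi,\theta_i)-\nabla_\phi f(\bar\phi,\boldsymbol\theta)\big].$$

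By Assumptions 4, 2 and 5, the three corresponding matrices have norms at most $\sigma$, $Ld_r$ and $\varsigma$. Now $d_0=0$, and if $d_r\le D$ for all $r<k$, then

$$d_k=\|(I-J)X(k)\|_*\le\beta\Gamma(\sigma+\varsigma+LD)\le\frac D2+\frac D2=D.\qquad\blacksquare$$

**Lemma 2.** *Let $(\mathcal F_s)$ be a filtration. Let the point $x_0$ and the function $h$ be $\mathcal F_0$-measurable, with $\nabla h$ being $L$-Lipschitz. For $0\le s<T$, let $x_{s+1}=x_s-\eta g_s$, where $g_s$ is $\mathcal F_{s+1}$-measurable and $m_s:=\mathbb E[g_s\mid\mathcal F_s]$ satisfies*

$$\mathbb E\|m_s-\nabla h(x_s)\|^2\le b^2,\qquad \mathbb E\|g_s-m_s\|^2\le\nu^2.$$

*If $0<\eta TL\le1$, then*

$$\eta T\,\mathbb E\|\nabla h(x_0)\|^2\le4\,\mathbb E[h(x_0)-h(x_T)]+2\eta Tb^2+2\eta^2TL\nu^2+\eta^3L^2T^2(T-1)\nu^2.\tag{11}$$

*Proof.* Write $a_s:=\nabla h(x_s)$. Smoothness gives

$$h(x_{s+1})\le h(x_s)-\eta\langle a_s,g_s\rangle+\frac{L\eta^2}{2}\|g_s\|^2.$$

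We have $\mathbb E\langle a_s,g_s\rangle=\mathbb E\langle a_s,m_s\rangle$ and $\mathbb E\|g_s\|^2\le\mathbb E\|m_s\|^2+\nu^2$. With the identity $2\langle a,m\rangle=\|a\|^2+\|m\|^2-\|a-m\|^2$, this yields

$$2\eta\,\mathbb E\big[\|a_s\|^2+(1-\eta L)\|m_s\|^2\big]\le4\,\mathbb E[h(x_s)-h(x_{s+1})]+2\eta b^2+2\eta^2L\nu^2.\tag{12}$$

Next, the Lipschitz bound and Cauchy–Schwarz give, for $s<T$,

$$\|a_0\|^2\le2\|a_s\|^2+2L^2\|x_s-x_0\|^2\le2\|a_s\|^2+2s\,\eta^2L^2\sum_{r<T}\|g_r\|^2.$$

Sum over $s<T$ and take expectations. Since $\eta^2L^2T(T-1)\le\eta L(T-1)\le1-\eta L$, we get

$$T\,\mathbb E\|a_0\|^2\le2\sum_{s<T}\mathbb E\big[\|a_s\|^2+(1-\eta L)\|m_s\|^2\big]+\eta^2L^2T^2(T-1)\nu^2.$$

Multiply by $\eta$ and apply (12) to each summand. $\blacksquare$

**Proof of Theorem 1.** Put $f_k:=\mathbb E f(\bar\phi(k),\boldsymbol\theta(k))$ and $f_{k+1/2}:=\mathbb E f(\bar\phi(k),\boldsymbol\theta(k+1))$.

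*Heads.* Apply Lemma 2 to (2) with $h=F_i(\bar\phi(k),\cdot)$, $\eta=\alpha$ and $T=\tau$. Here $\mathcal F_s$ is the history before head step $s$ of round $k$. Assumptions 2–4 allow $b^2=L^2\,\mathbb E\|\phi_i(k)-\bar\phi(k)\|^2$ and $\nu=\sigma$. Averaging over $i$, and using Jensen's inequality and Lemma 1, gives

$$\alpha\tau\,\mathbb E\|\nabla_\theta f(\bar\phi(k),\boldsymbol\theta(k))\|^2\le4(f_k-f_{k+1/2})+2\alpha\tau L^2D^2+2\alpha^2\tau L\sigma^2+\alpha^3L^2\tau^2(\tau-1)\sigma^2.\tag{13}$$

*Representation.* By Assumption 1,

$$\bar\phi(k+1)=\bar\phi(k)-\frac\beta N\sum_iG_i(k).$$

Apply Lemma 2 with $h=f(\cdot,\boldsymbol\theta(k+1))$, $\eta=\beta$ and $T=1$. Now $\mathcal F_0$ is the history after the head updates of round $k$. Jensen's inequality, Assumption 2 and Lemma 1 allow $b=LD$. The batches are independent, so we may take $\nu^2=\sigma^2/N$. Hence

$$\beta\,\mathbb E\|\nabla_\phi f(\bar\phi(k),\boldsymbol\theta(k+1))\|^2\le4(f_{k+1/2}-f_{k+1})+2\beta L^2D^2+\frac{2\beta^2L}{N}\sigma^2.\tag{14}$$

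*Summation.* Add (13), (14) and $\beta d_k^2\le\beta D^2$. The left side is $\beta\,\mathbb E[M(k)]$, and the terms in $D^2$ total $4\beta^2\Lambda(\sigma+\varsigma)^2$. Sum over $k<K$, use $f_0-f_K\le\Delta$, and divide by $\beta K$. This proves (8).

Finally, Cauchy–Schwarz gives $(\sigma+\varsigma)^2\le4(\sigma^2/3+\varsigma^2)$. So under (9), the last term of (8) is at most the last term of (6). The same holds for the third terms because $\tau\le12(6\tau+1)$, and the other terms coincide. $\blacksquare$

## Appendix C. Proofs of Corollaries 1 and 2

The next lemma translates $\Gamma$ into the published constants.

**Lemma 3.** *We have $\max(1,\Gamma)^2\le\frac{C}{2(1-q)}$. Consequently, if $\beta\le\frac{1-q}{3\sqrt2CLN}$, then $\beta L\max(1,2\Gamma)\le1$ and*

$$4\beta\Lambda\le\frac{\beta}{2LN}+\frac{L(\beta+\alpha\tau)}{N}.\tag{15}$$

*Proof.* A nonnegative matrix whose rows and columns all sum to $c$ has norm at most $c$, by Cauchy–Schwarz. In particular, $\|P-J\|=\|P(I-J)\|\le1$.

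Strong connectivity and the self-loops give a walk of length exactly $N$ between any two workers. So every entry of $P^N$ is at least $p^N$. With $\delta:=Np^N$, the matrix $P^N-\delta J$ is nonnegative, and its rows and columns sum to $1-\delta$. Therefore

$$\|P^N-J\|=\|(P^N-\delta J)(I-J)\|\le1-\delta.$$

Since $P^t-J=(P-J)^t$ for $t\ge1$, it follows that

$$\Gamma\le\sum_{t\ge1}(1-\delta)^{\lfloor t/N\rfloor}\le N/\delta=p^{-N}.$$

Also $C\ge2p^{-N}$ and $1-q\le1-q^N=p^N$, which proves the first claim.

The bound on $\beta$ now gives $\beta LN\max(1,\Gamma)^2\le\frac1{6\sqrt2}<\frac18$. Both remaining claims follow. $\blacksquare$

**Proof of Corollary 1.** (a) The first condition in (10) gives $\alpha\tau L\le1$. The second forces $\beta\le\frac{1-q}{3\sqrt2CLN}$, so (7) holds by Lemma 3. Since $C/(1-q)\ge2\Gamma$, it also gives $72N^3\Gamma^2L^2(\beta+\alpha\tau)\le1$. Hence

$$8N\Lambda\le16N\Gamma^2L^2(\beta+\alpha\tau)(1+L^{-2})\le1+L^{-2}.$$

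(b) By Lemma 3, (7) and (15) hold. Insert (15) into (8), use $L^{-1}\le1+L^{-2}$, and compare with (6) as at the end of Appendix B. $\blacksquare$

**Proof of Corollary 2.** The bound $K\ge NL^2$ gives $\alpha\tau L\le\beta L\le1$. The other bound on $K$ is equivalent to $\beta\le\frac{1-q}{3\sqrt2CLN}$. By Lemma 3, (7) holds and

$$4\beta\Lambda\le\Big(\frac1{2L}+2L\Big)\frac\beta N=\Big(\frac1{2L}+2L\Big)\frac1{\sqrt{NK}}.$$

Substituting $\alpha$ and $\beta$ into the other four terms of (8) gives the result. $\blacksquare$

## Appendix D. Proof of Proposition 1

All parameters are scalars. All gradients are exact, so Assumptions 3 and 4 hold for every $\sigma>0$.

**(a)** Let $F_i(\phi,\theta)=\frac L2\theta^2$ and $\theta_i(0)=1$. Assumption 2 holds, and Assumption 5 holds for every $\varsigma>0$. For $K=1$,

$$\overline M_1=\frac{\alpha\tau L^2}{\beta}>\frac{2L}{\beta}=\frac{4\Delta}{\beta}.$$

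So (6) fails when $\sigma$ and $\varsigma$ are small.

**(b)** Let $e_i=1$ for half of the workers and $e_i=-1$ for the rest, so that $Pe=\rho e$. Let $H\ge0$ be the Huber function with $H(0)=0$ and $H'(z)=\max(-1,\min(1,Lz))$. Start all parameters at $0$, and consider two instances:

$$\text{(A)}\quad F_i=H(\theta-e_i\phi)-e_i\phi,\qquad\qquad\text{(B)}\quad F_i=\tfrac{1+e_i}{2}H(\phi)-e_i\phi.$$

Both satisfy Assumption 2. Both satisfy Assumption 5 with $\varsigma=2$, because $|\nabla_\phi F_i|\le2$. The linear terms cancel in $f$, so the starting point minimizes $f$ and $\Delta=0$.

*Dynamics.* In (A), the iterates have the form $\phi_i(k)=e_ix_k$ and $\theta_i(k)=y_k$. In (B), they have the form $\phi_i(k)=e_ix_k-y_k$. In both cases,

$$x_{k+1}=\rho\big(x_k+\beta(1+u_k)\big),\tag{16}$$

where:

- in (A), $y_{k+1}$ results from $y_k$ by $\tau$ steps of $y\mapsto y-\alpha H'(y-x_k)$, and $u_k=H'(y_{k+1}-x_k)$;
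- in (B), $y_{k+1}=y_k-\frac\beta2H'(y_k-x_k)$, and $u_k=\frac12H'(y_k-x_k)$.

Since $|u_k|\le1$, induction on (16) gives $0\le x_k\le2\beta\Gamma\le1/L$. If $y\in[0,1/L]$, then $H'(y-x_k)=L(y-x_k)$, so each step replaces $y$ by a convex combination of $y$ and $x_k$. Thus $y$ stays in $[0,1/L]$, and

$$y_{k+1}-y_k=\lambda(x_k-y_k),\qquad u_k=c\,(y_k-x_k).\tag{17}$$

In (A), $\lambda=1-(1-\alpha L)^\tau$ and $c=L(1-\lambda)$. In (B), $\lambda=\beta L/2$ and $c=L/2$. In both cases $\lambda>0$.

*Time averages.* Since $y_k$ is bounded, (17) shows that the time averages of $x_k-y_k$ and of $u_k$ tend to $0$. Averaging (16) then shows that the time average of $x_k$ tends to $\beta\rho/(1-\rho)=\beta\Gamma$. So does that of $y_k$.

*Lower bound.* By (4), $M(k)\ge x_k^2+\frac{\alpha\tau}{\beta}L^2y_k^2$ in (A), and $M(k)\ge x_k^2+\frac14L^2y_k^2$ in (B). By Jensen's inequality, $\liminf_K\overline M_K$ is at least

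$$\mu_A:=\beta\Gamma^2(\beta+L^2\alpha\tau)\qquad\text{and}\qquad\mu_B:=\beta\Gamma^2\big(\beta+\tfrac14L^2\beta\big),$$

respectively. Since $2\mu_A+8\mu_B\ge\beta\Lambda$, one of them is at least $\beta\Lambda/10=\beta\Lambda\varsigma^2/40$.

Finally, with $\Delta=0$, the right side of (6) does not depend on $K$ and tends to $\frac{2\beta}{N}(1+L^{-2})\varsigma^2$ as $\sigma\to0$. This limit is smaller than $\beta\Lambda\varsigma^2/40$ whenever $N\Lambda>80(1+L^{-2})$. $\blacksquare$
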